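# The Envelope of Isotropic Logconcave Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how small and how large an isotropic logconcave density in $\mathbb R^n$ can be at a given point $v$. Lovász and Vempala gave bounds that lose factors at least exponential in $n$, and suggested the sharp lower bound for $n=1$, $v=0$. We prove that in every dimension the uniform density on a ball has the smallest value at the centroid. For $|v|\le1$ the smallest value is of order $\sqrt n\,(2\pi e)^{-n/2}e^{-|v|\sqrt n}$, and we find it up to a factor $1+o(1)$ as $n\to\infty$. Using two theorems from recent preprints (a sharp entropy bound and the KLS inequality), we also determine the largest value up to an absolute constant factor, for all $n$ and $v$.

## 1 Introduction

Many arguments about logconcave distributions begin by bringing the distribution into isotropic position and then bounding its density pointwise. A standard source for such bounds is Theorem 3.9 of Lovász and Vempala [13], part of the geometric groundwork for their sampling algorithm. It states that an isotropic logconcave density $f$ in $\mathbb R^n$ satisfies $f(0)\ge2^{-7n}$ and $f\le2^{8n}n^{n/2}$, and that $f(v)$ is within a factor $2^{9n|v|}$ of $f(0)$ when $|v|\le1/9$. For $n=1$ they prove $f(0)\ge1/8$ and suggest that the uniform density is extremal.

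How far can these bounds be improved? On the line, Fradelizi [7] proved the sharp inequalities $1/\sqrt{12}\le f(0)\le1/\sqrt2$, and Feng, Guntuboyina, Kim and Samworth [6] found the largest possible value at every point. Melbourne, Tkocz and Wyczesany [14] gave a sharp noncentral lower bound for even densities.

In higher dimension, Hensley [9] and Ball [1] showed that the ball minimizes $f(0)$ among densities that are maximal at the origin (see also [3]). Without this assumption, Jensen's inequality gives $f(0)\ge(2\pi e)^{-n/2}$, which misses the value for the ball by a factor of order $\sqrt n$. The lower bounds we know of away from the origin lose exponential factors. From above, Kim and Samworth [10] give an exponentially decaying bound with constants depending on $n$. The slicing theorem of Klartag and Lehec [11] gives $f\le C^n$, and the recent preprint [16] improves this to $f\le1$.

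We determine both extreme values at every point, up to absolute constant factors. The lower one is found exactly at the origin and asymptotically elsewhere. It falls off like $e^{-|v|\sqrt n}$, and the examples attaining it pass from a ball to a circular cone as $|v|$ grows from $0$ to $2/\sqrt n$. The upper one, for which we rely on [16] and [2], rises from $(n+1)^{-1/2}$ at the origin to $1$ at distance $\sqrt n$. It then decays at a rate determined by a truncated Gaussian.

Most proofs take place on the epigraph of $-\log f$. Sections 3 and 4 contain the tools, and Section 5 the examples.

## 2 Results

### 2.1 Preliminaries.

Let $\mathcal I_n$ be the class of upper semicontinuous logconcave densities on $\mathbb R^n$ with centroid $0$ and identity covariance. Its *lower* and *upper envelopes* are
$$m_n(\rho)=\inf_{f\in\mathcal I_n}f(v),\qquad M_n(\rho)=\sup_{f\in\mathcal I_n}f(v)\qquad(|v|=\rho).$$
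For $f\in\mathcal I_n$ we write $V=-\log f$, let $X$ have density $f$, and denote its entropy by $h=\mathsf EV(X)$.

The letter $C$ denotes absolute constants, and $A\asymp B$ means $B/C\le A\le CB$. Let $\kappa_n$ be the volume of the unit ball. The isotropic ball has radius $\sqrt{n+2}$ and density
$$b_n=\frac1{\kappa_n(n+2)^{n/2}}\sim\frac{\sqrt{\pi n}}{e}\,(2\pi e)^{-n/2}.$$

Besides the Brunn–Minkowski and Prékopa–Leindler inequalities, we use these standard facts.

**(F1)** If $\varphi$ is logconcave and integrable on $[0,\infty)$, then $\int r^j\varphi(r)\,dr/j!$ is logconcave in $j$ [13, Lemma 3.2(c)]. In particular, the standard deviation (sd) of a nonnegative logconcave variable is at most its mean.

**(F2)** We have $h\le\frac n2\log(2\pi e)$, and $\operatorname{Var}V(X)\le n$ [15, 8]. A real logconcave variable has entropy $\log\mathrm{sd}+O(1)$ [3].

**(F3)** For fixed $n$, the class $\mathcal I_n$ has a common exponentially decaying majorant and is weakly compact. Weak convergence in it implies convergence of moments. The densities converge almost everywhere, and locally uniformly in the interior of the limiting support. If the limit is Gaussian, all exponential moments converge [5, 10].

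### 2.2 The lower envelope.

**Theorem 2.1** *Every $f\in\mathcal I_n$ satisfies $f(0)\ge b_n$. Equality holds only for the uniform density on the isotropic ball.*

Define
$$H(\tau)=\max_{0\le\alpha\le1}(\alpha\tau-\alpha^2)=\begin{cases}\tau^2/4,&0\le\tau\le2,\\ \tau-1,&\tau\ge2.\end{cases}$$

**Theorem 2.2** *As $n\to\infty$, uniformly in $0\le\rho\le1$,*
$$m_n(\rho)=(1+o(1))\,b_n\,e^{-H(\rho\sqrt n)}.$$
*For all $n$, we have $m_n(\rho)\asymp b_ne^{-\rho\sqrt n}$ if $\rho\le1$, and $m_n(\rho)=0$ if $\rho>1$.*

### 2.3 The upper envelope.

Let $\lambda(k)$ and $\nu(k)$ be the mean and variance of a standard Gaussian conditioned to exceed $k$. Define $I$ by
$$I\big(\nu(k)^{-1/2}\big)=\lambda(k)\quad(k\in\mathbb R),\qquad I=0\ \text{ on }[0,1],$$
and put $\Psi(\rho)=\sqrt n\,I(\rho/\sqrt n)$. Lemma 3.1 shows that $I$ is well defined and that $\tau-3\le I(\tau)\le\tau$. The next theorem refines, up to a constant factor, the inequality $f\le e^{n-h}$ of [3].

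**Theorem 2.3** *Every $f\in\mathcal I_n$ satisfies $f(v)\le Ce^{\,n-h-\Psi(|v|)}$ for all $v$. For every $n$ and every $|v|\ge\sqrt n$, this is attained up to an absolute constant factor.*

To remove the entropy from the bound, we use two theorems from preprints of October 2026.

**(E)** [16] A logconcave density on $\mathbb R^d$ with covariance $\Sigma$ has entropy at least $d+\frac12\log\det\Sigma$.

**(P)** [2, Theorem 1.1] An isotropic logconcave vector $Y$, in any dimension, satisfies $\operatorname{Var}g(Y)\le C\,\mathsf E|\nabla g(Y)|^2$ for all smooth Lipschitz $g$.

**Theorem 2.4** *Given (E) and (P), the following hold for all $n$.*

(a) *If $\rho\le\sqrt n$, then*
$$\max\{1,\ n-\rho^2-C\}\le M_n(\rho)^{-2}\le n+1-\rho^2,$$
*with equality on the right for $\rho=0$ and $\rho=\sqrt n$. In particular, $M_n(\rho)\asymp(n+1-\rho^2)^{-1/2}$.*

(b) *If $\rho\ge\sqrt n$, then $M_n(\rho)\asymp e^{-\Psi(\rho)}$.*

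Only the upper bounds on $M_n$ use (E), and only the term $n-\rho^2-C$ uses (P). One consequence is $f(x)\le Ce^{3\sqrt n-|x|}$ for all $x$. For $n\ge2$, we do not know whether equality holds on the right throughout (a).

### 2.4 Sections and ratios.

Marginals of isotropic logconcave densities are isotropic and logconcave. Hence the integral of such a density over a flat of codimension $n$, at distance $\rho$ from the origin, lies between $m_n(\rho)$ and $M_n(\rho)$.

In particular, if the uniform distribution on a convex body $A$ is isotropic, then $\operatorname{vol}(A\cap E)\ge b_n\operatorname{vol}(A)$ for every linear subspace $E$ of codimension $n$. No symmetry is needed, and the product of the isotropic $n$-ball with any isotropic body gives equality. Likewise, the sharp constant in Lemma 3.10 of [13] is $b_{n-1}$.

The ratio $f(v)/f(0)$, unlike the envelopes, can be exponential in $n$ inside the unit ball.

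**Proposition 2.5** *If $f\in\mathcal I_n$ and $|v|=\rho\le1$, then with $B=n+1+\sqrt{n+1}$,*
$$e^{-B\rho}\le f(v)/f(0)\le e^{B\rho/(1+\rho)}.$$
*In neither inequality can $B$ be replaced by a number less than $n$.*

## 3 Rays and epigraphs.

### 3.1 One-dimensional functions

**Lemma 3.1** *The function $I$ is well defined, nondecreasing and Lipschitz, and $\tau-3\le I(\tau)\le\tau$. The function $x\mapsto I(x^{-1/2})$ is convex on $(0,\infty)$.*

**Proof.** Let $\delta=\lambda-k$. By (F1), $\nu\le\delta^2$. Differentiation in $k$ gives
$$\lambda'=\lambda\delta=1-\nu,\qquad\delta'=-\nu,\qquad\nu'=(1-\nu)(\nu/\delta-\delta).$$
So $d\nu/d\lambda=\nu/\delta-\delta$. The derivative of this in $k$ is $-\nu G$, where $G=1/\nu-1/\delta^2-2$.

We claim that $G\le0$. Wherever $G\ge0$,
$$G'=\Big(\frac1\nu-1\Big)(G+2)\delta-\frac{2\nu}{\delta^3}\ge\frac{G+2}\delta-\frac2\delta=\frac G\delta.$$
Since $\delta$ decreases, one positive value of $G$ would force exponential growth. But for $k\ge0$ the conditioned density is at most $\lambda\le k+1$, so $G\le1/\nu\le12(k+1)^2$. This proves the claim.

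Thus $\nu$ is a positive convex function of $\lambda\in(0,\infty)$, with limits $1$ and $0$. It is therefore strictly decreasing, and its inverse, extended by zero, is convex.

Next, $\delta^{-2}\le\nu^{-1}\le\delta^{-2}+2$ and $1/\delta=\lambda+\nu/\delta\in[\lambda,\lambda+1]$. Hence $\lambda\le\nu^{-1/2}\le\lambda+3$. It follows that $\nu$ drops by a factor of at least $4$ between $\lambda$ and $2\lambda+6$. By convexity,
$$\Big|\frac{d\nu}{d\lambda}\Big|\ge\frac{3\nu}{4(\lambda+6)}\ge\frac3{28}\nu^{3/2}.$$
So $d(\nu^{-1/2})/d\lambda\ge3/56$, and $I$ is Lipschitz. □

Let $\varphi$ be logconcave on $[0,\infty)$, with $\varphi(0)=1$ and $0<Z(\varphi)=\int r^{n-1}\varphi(r)\,dr<\infty$. Let $r$ have density $r^{n-1}\varphi(r)/Z(\varphi)$, and set
$$\rho(\varphi)=\frac{\mathsf Er}{\operatorname{sd}r},\qquad D(\varphi)=n+\mathsf E\log\varphi(r).$$
Both are unchanged by rescaling $r$, and $\rho(\varphi)\ge\sqrt n$ by (F1). A *truncated exponential* is an integrable function $e^{-\beta r}\mathbf 1_{[0,R]}$, where $\beta\in\mathbb R$ and $0<R\le\infty$.

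**Lemma 3.2** *Every truncated exponential $g$ satisfies $D(g)=\Psi(\rho(g))+O(1)$.*

**Proof.** Rescale so that $r^ng(r)$ is maximal at $r=1$. Then $\beta=n-\gamma\sqrt n$ and $R=1+b/\sqrt n$, where $\gamma,b\ge0$ and at least one of them is zero. The variable $s=\sqrt n(1-r)$ has density proportional to $p(s)e^{-\gamma s}$ on $s\ge-b$, where
$$p(s)=(1-s/\sqrt n)^{n-1}e^{\sqrt n\,s}\,\mathbf 1_{s<\sqrt n}.$$
Up to a factor $\asymp1$, $p$ is the density of a reflected, standardized gamma variable. So $p(s)\le Ce^{-|s|/C}$. For $|s|\le\sqrt n/2$ we have $\log p(s)=-s^2/2+O((|s|+|s|^3)/\sqrt n)$. Together these give, for all $s$,
$$|p(s)-e^{-s^2/2}|\le C|s|e^{-|s|/C}/\sqrt n.$$

Put $w=1/(1+\gamma)$, and compare the weights $p(s)e^{-\gamma s}$ and $e^{-s^2/2-\gamma s}$ on $s\ge-b$. Both are at most $Ce^{-|s|/(Cw)}$ and have mass $\asymp w$, so both define distributions of variance $\asymp w^2$. For $j\le2$, their $j$-th moments differ by $O(w^{j+2}/\sqrt n)$. Hence, with $\lambda$ and $\nu$ taken at $k=\gamma-b\ge-\infty$,
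$$\mathsf Es=\lambda-\gamma+O(w^2/\sqrt n),\qquad\operatorname{Var}s=\nu+O(w^3/\sqrt n),$$
and also $\mathsf Es=O(w)$. Therefore
$$\rho(g)=\frac{\sqrt n-\mathsf Es}{\operatorname{sd}s}=\sqrt{n/\nu}+O(1),$$
$$D(g)=\sqrt n(\gamma+\mathsf Es)-\gamma\,\mathsf Es=\sqrt n\,\lambda+O(1).$$
The lemma follows because $I$ is Lipschitz. □

**Lemma 3.3** *Every $\varphi$ as above satisfies $D(\varphi)\ge\Psi(\rho(\varphi))-C$.*

**Proof.** For any $\beta$, the set where $\varphi(r)\ge e^{-\beta r}$ is an interval containing $0$. Comparison with the untruncated exponential having the same $Z$ therefore gives $Z(\varphi)/(\mathsf Er)^n\ge(n-1)!/n^n$.

On truncated exponentials, this scale-invariant ratio takes every value from $(n-1)!/n^n$ upwards, by continuity. So some truncated exponential $g$ has the same $Z$ and the same $\mathsf Er$ as $\varphi$.

Unless $\varphi=g$ almost everywhere, the difference $\varphi-g$ has sign pattern $+,-,+$. Given a convex function $\chi$, subtract the affine function that agrees with it at the two sign changes. This shows that $\mathsf E_\varphi\chi\ge\mathsf E_g\chi$. Thus $\rho(\varphi)\le\rho(g)$ and $\mathsf E_\varphi\log r\le\mathsf E_g\log r$.

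Writing $h(r)$ for the entropy of $r$, we have
$$D=n+\log Z-h(r)-(n-1)\mathsf E\log r.$$
Let $\tau=\rho(\varphi)/\sqrt n$ and $\tau'=\rho(g)/\sqrt n$, so that $1\le\tau\le\tau'$. By (F2) and Lemma 3.2,
$$D(\varphi)\ge\sqrt n\,I(\tau')-\log(\tau'/\tau)-C.$$
Finally, $\sqrt n\,(I(\tau')-I(\tau))\ge I(\tau')-I(\tau)\ge\tau'-\tau-3\ge\log(\tau'/\tau)-3$. □

### 3.2 Higher dimensional functions

Let $f\in\mathcal I_n$, $d=n+1$ and $K=\{(x,u):u\ge V(x)\}$. Let $Y=(X,T)$ have density $e^{-u}$ on the convex set $K$. Then $T-V(X)$ is a standard exponential variable independent of $X$. So $\mathsf ET=h+1$ and, by (F2), $\operatorname{Var}T\le d$.

An *exponential majorant* of $f$ is a function $ce^{-a\cdot x}\ge f(x)$. Since $V$ is convex and lower semicontinuous, $f$ is the infimum of its exponential majorants. With each of them we associate the nonnegative logconcave variable
$$z=T-a\cdot X+\log c,\qquad\mu=\mathsf Ez=h+1+\log c.\tag{1}$$
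By (F1), $\operatorname{sd}z\le\mu$. The next lemma applies to $K$ the usual proof that a logconcave distribution contains its covariance ellipsoid in its support (see [12, Lemma 2.1]).

**Lemma 3.4** *If $|v|\le1$, then $V(v)\le h+1+|v|\sqrt d$.*

**Proof.** For every exponential majorant, $|a|=\operatorname{sd}(a\cdot X)\le\sqrt d+\mu$. Hence
$$a\cdot v-\log c\le|v|(\sqrt d+\mu)+h+1-\mu\le h+1+|v|\sqrt d.\qquad\square$$

**Lemma 3.5** *Let $f(v)>0$, $y=(v,V(v))$ and $D=n-h+V(v)$. The linear functional*
$$\Omega(g)=\mathsf E\big[(Y-y)\cdot\nabla g(Y)\big]+D\,\mathsf Eg(Y)-\operatorname{Cov}(g(Y),T)$$
*is nonnegative on nonnegative polynomials. It vanishes identically if $K$ is a cone with apex $y$. In particular, $D=\Omega(1)\ge0$.*

**Proof.** By a change of variables, $\Omega(g)$ is the derivative at $\theta=1$ of $\int_{y+\theta(K-y)}g\,e^{-u}$. These domains increase with $\theta$, and they are constant for a cone with apex $y$. □

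For a cone, $\operatorname{Var}T=d$. The next two lemmas describe what happens when this nearly holds. They adapt the proofs of the variance bound in [8] and [15], respectively.

**Lemma 3.6** *Consider a sequence of densities $f\in\mathcal I_n$ with exponential majorants, such that $n\to\infty$ and $\operatorname{Var}T/d\to1$. Then $\operatorname{Cov}(z,T)=o(\mu\sqrt d)$.*

**Proof.** Let $S=(T-\mathsf ET)/\sqrt d$. It suffices to treat a subsequence along which $(S,z/\mu)$ converges in law, say to $(S_*,z_*)$.

Write the density of $S$ as $e^{-W}$. By the Brunn–Minkowski inequality, $W(s)=\sqrt d\,s-n\log R(s)$ with $R$ concave. So, in the sense of distributions,
$$W''\ge n(R'/R)^2=(\sqrt d-W')^2/n.$$
By (F3) and convexity, $W'$ stays locally bounded in the interior of the limiting support. The limit therefore satisfies $W_*''\ge1$. Such a law is an increasing 1-Lipschitz image of the standard Gaussian. Since its variance is $1$, it is the standard Gaussian itself.

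Move the origin to a zero of $z$, so that $z$ becomes linear. Put
$$F(\theta)=\int_{\theta K}e^{-u},\qquad G(\theta)=\int_{\theta K}\frac z\mu\,e^{-u}.$$
Let $\theta=1-\tau/\sqrt d$ with $\tau$ fixed. Then $\theta^d=e^{-\tau\sqrt d-\tau^2/2+o(1)}$ and $\mathsf Ee^{\tau S}\to e^{\tau^2/2}$. Hence, for a number $A_d$ independent of $\tau$,
$$\log\frac{F(\theta)}{F(1)}=A_d\tau+o(1),\qquad\frac{G(\theta)}{F(\theta)}\to\zeta(\tau):=e^{-\tau^2/2}\,\mathsf Ez_*e^{\tau S_*}.\tag{2}$$
Uniform integrability here follows from (F3) and $\mathsf E(z/\mu)^2\le2$.

Let $\tau_1=(1-\varepsilon)\tau_0+\varepsilon\tau_2$ with $0<\varepsilon<1$, and let $\theta_i$ correspond to $\tau_i$. If $y_0\in\theta_0K$ and $y_2\in\theta_2K$, then $y_1=(1-\varepsilon)y_0+\varepsilon y_2$ lies in $\theta_1K$, and $z(y_1)\ge(1-\varepsilon)z(y_0)$. The Prékopa–Leindler and Hölder inequalities give
$$G(\theta_0)^{1-\varepsilon}F(\theta_2)^\varepsilon\le\int_{\theta_1K}\Big(\frac{z/\mu}{1-\varepsilon}\Big)^{1-\varepsilon}e^{-u}\le\Big(\frac{G(\theta_1)}{1-\varepsilon}\Big)^{1-\varepsilon}F(\theta_1)^\varepsilon.$$
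By (2), $\zeta(\tau_1)\ge(1-\varepsilon)\zeta(\tau_0)$. Since $\tau_0,\tau_1$ and $\varepsilon$ are arbitrary, $\zeta$ is constant. Thus $\mathsf Ez_*S_*=\zeta'(0)=0$. □

**Lemma 3.7** *Given (P), every affine function $\xi$ of $Y$ with mean $0$ and variance $1$ satisfies*
$$|\operatorname{Cov}(\xi^2,T)-2|\le C\sqrt{d-\operatorname{Var}T}.$$

**Proof.** We prove this for any logconcave density $e^{-U}$ on $\mathbb R^d$, with $U(Y)$ in place of $T$. By Gaussian smoothing, (F3) and dominated convergence, we may assume that $U$ is smooth. By affine invariance, we may assume that $Y$ is isotropic and $\xi=Y_1$.

Let $\mathcal Lg=\operatorname{tr}\nabla^2g-\nabla U\cdot\nabla g$. There are smooth compactly supported functions $g$ with $-\mathcal Lg\to U-\mathsf EU$ in $L^2$ [4]. Along this sequence, Bochner's formula and integration by parts give
$$\mathsf E\|\nabla^2g\|_{HS}^2\le\mathsf E(\mathcal Lg)^2\to\operatorname{Var}U,\qquad\mathsf E\operatorname{tr}\nabla^2g=-\mathsf E\,U\mathcal Lg\to\operatorname{Var}U.$$
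Hence $\mathsf E\|\nabla^2g-\mathrm{Id}\|_{HS}^2\le d-\operatorname{Var}U+o(1)$. Also
$$\operatorname{Cov}(Y_1^2,U)-2=2\,\mathsf E\,Y_1(\partial_1g-Y_1)+o(1).$$
Apply the Cauchy–Schwarz inequality, and then (P) to $\partial_1g-Y_1$. □

## 4 The height of an exponential majorant

The first lemma needs no logconcavity. For $a=0$ it is the argument of [9, 1]. For $a\ne0$ we shift and enlarge the test ball.

**Lemma 4.1** *Let $f$ be a density with centroid $0$ and identity covariance, and let $f(x)\le ce^{-ax_1}$ with $a\ge0$. Then $c\ge b_n$. Equality requires that $a=0$ and that $f$ be uniform on the isotropic ball.*

**Proof.** Choose $\gamma\in[0,1)$ so that $a=\gamma R$, where $R^2=(n+2)/(1-\gamma^2)$. Put
$$s=aR=\frac{(n+2)\gamma}{1-\gamma^2},\qquad Q(x)=1-|x/R-\gamma e_1|^2.$$
Then
$$\frac{2(1-\gamma^2)}{n+2}=\int Qf\le c\int Q_+e^{-ax_1}\,dx=c\,R^ne^{-s\gamma}\,\frac{2\kappa_n}{n+2}\,\mathsf Ee^{sU},$$
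where $U$ has density proportional to $(1-u^2)^{(n+1)/2}$ on $[-1,1]$. Therefore
$$\log\frac c{b_n}\ge s\gamma+\frac{n+2}2\log(1-\gamma^2)-\log\mathsf Ee^{sU}.\tag{3}$$

Regard $\gamma$ as a function of $s$. The right side of (3) vanishes at $s=0$. Its derivative is $\gamma-m$, where $m=\mathsf E_sU$ is the mean of $U$ after tilting by $e^{su}$. Integrating the derivative of $(1-u^2)^{(n+3)/2}e^{su}$ gives
$$(n+3)m=s\,\mathsf E_s(1-U^2)\le s(1-m^2).$$
Since $(n+2)\gamma=s(1-\gamma^2)$, we get $m<\gamma$ for $s>0$. So $c>b_n$ when $a>0$.

If $a=0$ and $c=b_n$, then $f=c$ almost everywhere on $\{Q>0\}$ and $f=0$ almost everywhere on $\{Q<0\}$. □

**Lemma 4.2** *Let $n\to\infty$, let $f\in\mathcal I_n$ satisfy $f\le ce^{-ax_1}$, and put $L=\log(c/b_n)$. Let $\mu$ be as in (1).*

(a) *We have $\mu\le L+\frac12\log n+C$ and $\mu\le2L+C$.*

(b) *If $L=O(1)$ and $a/\sqrt n\to\alpha<\infty$, then $L\ge\alpha^2-o(1)$.*

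**Proof.** The first bound in (a) follows from (1) and (F2).

Write $X=(t,x')$ and $N=n-1$, and let $\phi$ be the standard Gaussian density. Define
$$\Lambda=\log(c\kappa_N|x'|^N)-at-\log\phi(t).$$
Use the coordinates $(t,\Lambda,x'/|x'|)$, with the uniform probability measure on the sphere. In them, $X$ has density $\phi(t)e^{\Lambda-z_0}$, where $z_0=V-at+\log c\ge0$ has mean $\mu-1$. So $\mathsf P(\Lambda\le u)\le e^u$, which implies
$$\mathsf E\Lambda\ge-1,\qquad\mathsf E|\Lambda|\le\mathsf E\Lambda+2.$$
The relative entropy with respect to the density $\frac12\phi(t)e^{-|\Lambda|}$ is nonnegative. This gives $\mu-1\le\mathsf E\Lambda+\mathsf E|\Lambda|+\log2$, and so $\mu\le2\mathsf E\Lambda+4$.

Let $W=\log(|x'|^2/N)$, so that $\mathsf Ee^W=1$. By Stirling's formula,
$$\mathsf E\Lambda=L-1-J+o(1),\qquad J=-\frac N2\mathsf EW=\frac N2\mathsf E(e^W-1-W)\ge0.$$
This proves (a), and shows that $J\le L+o(1)$.

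In case (b), $\mathsf E|\Lambda|=O(1)$. Now $\frac N2W-\Lambda-at+t^2/2$ is constant. Hence $\xi=\frac12\sqrt N\,W$ equals $\alpha t+c_n$, for some number $c_n$, up to an error tending to $0$ in probability.

Along any subsequence we may pass to a further one on which $t$ converges in law to a variable of variance $1$, and $c_n$ converges in $[-\infty,\infty]$. As a function of $\xi$, the integrand of $J$ is nonnegative and convex, and tends to $\xi^2$ locally uniformly. Fatou's lemma gives $\liminf J\ge\alpha^2$. □

## 5 Examples

### 5.1 From the ball to the cone.

**Lemma 5.1** *Fix $0\le\alpha\le1$. There are densities $f\in\mathcal I_n$, equal to $ce^{-ax_1}$ on their supports, with $a/\sqrt n\to\alpha$ and $c/b_n\to e^{\alpha^2}$ as $n\to\infty$. For $\alpha=1$ one can take $a=\sqrt n$.*

**Proof.** Take the density proportional to $e^{-\alpha\sqrt n\,t}$ on the convex set of points $(t,x')$ with
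$$|x'|\le R(t)=1+\frac{\alpha t}{\sqrt n}-\frac{(1-\alpha^2)t^2}{2n}.$$
The logconcave functions $R(t)_+^{n-1}e^{-\alpha\sqrt n\,t}$ converge to $e^{-t^2/2}$. So their integrals $Z$ tend to $\sqrt{2\pi}$, and the moments of $t$ tend to the Gaussian moments.

In isotropic position the density has the required form, with $a=\alpha\sqrt n\operatorname{sd}t$ and
$$c=\frac{e^{-\alpha\sqrt n\,\mathsf Et}\,\operatorname{sd}t}{\kappa_{n-1}Z}\Big(\frac{\mathsf ER^2}{n+1}\Big)^{(n-1)/2}.$$
Here $\mathsf ER^2=1+2\alpha\,\mathsf Et/\sqrt n+(2\alpha^2-1+o(1))/n$ and $\mathsf Et\to0$. Thus
$$c\sim e^{\alpha^2}b_{n-1}/\sqrt{2\pi e}\sim e^{\alpha^2}b_n.$$
For $\alpha=1$, the variable $nR(t)$ has the gamma distribution with shape $n$, so $\operatorname{sd}t=1$. □

### 5.2 Projections of an orthant.

**Lemma 5.2** *If $\rho\le\sqrt n$, then $M_n(\rho)\ge(n+1-\rho^2)^{-1/2}$.*

**Proof.** Let $E\in\mathbb R^{n+1}$ have independent standard exponential coordinates, and let $u$ be a unit vector with nonnegative coordinates. The projection of $E-\mathbf 1$ onto $u^\perp$ has an isotropic logconcave density $f$. At the projection $v$ of $-\mathbf 1$,
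$$|v|^2=n+1-(u\cdot\mathbf 1)^2,\qquad f(v)=\int_0^\infty e^{-s\,u\cdot\mathbf 1}\,ds=\frac1{u\cdot\mathbf 1}.$$
The number $u\cdot\mathbf 1$ takes every value in $[1,\sqrt{n+1}]$. □

### 5.3 Truncations of an orthant.

**Lemma 5.3** *For every $\rho\ge\sqrt n$ there are $f\in\mathcal I_n$ and $v$ with $|v|=\rho$, $h\le n+C$ and $f(v)\asymp e^{\,n-h-\Psi(\rho)}$.*

**Proof.** By continuity, there is a truncated exponential $g$ with $\rho(g)=\rho$. Consider the density proportional to $g(r)$ on the nonnegative orthant of $\mathbb R^n$, where $r=\sum x_i$.

Its covariance has eigenvalue $(\operatorname{Var}r)/n$ along the diagonal and $\mathsf Er^2/(n(n+1))$ orthogonally to it. Its entropy is $h(r)+(n-1)\mathsf E\log r-\log(n-1)!$.

Let $f$ be its isotropic image, and let $v$ be the image of $0$. Then $|v|=\rho$ and $f(v)=e^{n-h-D(g)}$, so Lemma 3.2 gives the last assertion. Moreover,
$$h=\big[h(r)-\log\operatorname{sd}r\big]+(n-1)\,\mathsf E\log\frac r{\sqrt{\mathsf Er^2}}+\log\frac{\sqrt n\,(n(n+1))^{(n-1)/2}}{(n-1)!}.$$
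The first term is $O(1)$, the second is at most $0$, and the third is $n+O(1)$. □

## 6 Proof of the lower envelope bounds.

**Proof of Theorem 2.1.** By Lemma 3.4, the origin is interior to the support. So $V$ has a subgradient $a$ there, and $f(x)\le f(0)e^{-a\cdot x}$. Rotate and apply Lemma 4.1. □

**Proof of Theorem 2.2.** Consider a sequence with $n\to\infty$, $\rho\le1$, and $\tau=\rho\sqrt n$ convergent in $[0,\infty]$. Apply Lemma 5.1 with $\alpha=\min\{1,\frac12\lim\tau\}$ and evaluate at $\rho e_1$. This gives $m_n(\rho)\le b_ne^{-H(\tau)+o(1)}$.

Suppose that the reverse bound fails. After rotating, we find a fixed $\varepsilon>0$ and a sequence of densities with majorants $ce^{-ax_1}$, $a\ge0$, such that $L=\log(c/b_n)$ satisfies
$$0\le L\le a\rho-H(\tau)-\varepsilon\le\rho(a-\sqrt n)+1.\tag{4}$$
We claim that $L=O(1)$ and $a\le\sqrt n+o(1)$. This is clear when $a\le\sqrt n$, so assume that $a>\sqrt n$. By (1),
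$$a=\operatorname{Cov}(T,X_1)-\operatorname{Cov}(z,X_1)\le\operatorname{Cov}(T,X_1)+\mu.\tag{5}$$
Combining (4), (5) and the first bound of Lemma 4.2(a), we get
$$\operatorname{Cov}(T,X_1)\ge\sqrt n-\tfrac12\log n-C.$$
Since $\operatorname{Var}T\le n+1$, it follows that $\operatorname{Var}T/n\to1$ and $\operatorname{Var}(T/\sqrt n-X_1)\to0$. Lemma 3.6 and $\operatorname{sd}z\le\mu$ now give $\operatorname{Cov}(z,X_1)=o(\mu)$. By (5) and the second bound of Lemma 4.2(a),
$$a\le\sqrt{n+1}+o(L+1).$$
Together with (4), this proves the claim.

Put $\alpha_n=\min\{1,a/\sqrt n\}$ and pass to a convergent subsequence. By the claim and Lemma 4.2(b),
$$a\rho-L\le\alpha_n\tau-\alpha_n^2+o(1)\le H(\tau)+o(1).$$
This contradicts (4), and the asymptotic formula follows.

Since $|H(\tau)-\tau|\le1$, we obtain $m_n(\rho)\asymp b_ne^{-\rho\sqrt n}$ for large $n$. For bounded $n$ this follows from Lemma 3.4, (F2) and $m_n\le b_n$. Finally, a product of centered exponential densities vanishes at $-\rho e_1$ when $\rho>1$. □

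**Proof of Proposition 2.5.** We may assume $\rho>0$. By Lemmas 3.4 and 3.5, the values of $V$ on the unit ball lie in an interval of length $B$. Both inequalities follow from convexity, applied to
$$v=(1-\rho)\,0+\rho\,\frac v\rho,\qquad0=\frac1{1+\rho}\,v+\frac\rho{1+\rho}\Big(-\frac v\rho\Big).$$

For sharpness, use the densities of Lemma 5.2. If $u$ is parallel to $\mathbf 1$, then $f(x)=f(0)\exp(-(n+1)\max_i(-x_i))$. At a suitable point of norm $\rho$, this equals $f(0)e^{-\rho\sqrt{n(n+1)}}$. If $u$ is parallel to $(1+t,1,\dots,1)$ with $0<t\le1$, then $|v|\le t$ and $f(v)/f(0)=e^{nt/(1+t)}$. □

## 7 Proof of the upper envelope bounds.

Throughout this section, $f(v)>0$, $\rho=|v|$ and $D=n-h+V(v)\ge0$. Thus $f(v)=e^{n-h-D}$.

**Proof of Theorem 2.3.** We may assume $\rho>0$. As in the proof of Lemma 3.13 of [13], use polar coordinates $X=v+r\theta$. Let $D_\theta$ and $\rho_\theta$ be the parameters of $\varphi(r)=f(v+r\theta)/f(v)$. Then $D=\mathsf ED_\theta$.

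The variable $\ell=-v\cdot(X-v)/\rho$ has mean $\rho$ and variance $1$. On each ray it is a multiple of $r$, so
$$\mathsf E[\ell\mid\theta]^2=\frac{\rho_\theta^2}{1+\rho_\theta^2}\,\mathsf E[\ell^2\mid\theta].$$
The Cauchy–Schwarz inequality gives $\rho^2\le(1+\rho^2)\,\mathsf E[\rho_\theta^2/(1+\rho_\theta^2)]$, that is,
$$\mathsf E\frac1{1+\rho_\theta^2}\le\frac1{1+\rho^2}.$$
By Lemma 3.3, and the Lipschitz and convexity properties in Lemma 3.1,
$$D\ge\mathsf E\,\Psi\Big(\sqrt{1+\rho_\theta^2}\Big)-C\ge\Psi\Big(\sqrt{1+\rho^2}\Big)-C\ge\Psi(\rho)-C.$$
Sharpness is Lemma 5.3. □

**Proof of Theorem 2.4.** By (E), $h\ge n$. So (b) follows from Theorem 2.3 and Lemma 5.3. The right inequality in (a) is Lemma 5.2.

For the left inequality, put
$$w=\operatorname{Cov}(T,X),\qquad\xi=T-\mathsf ET-w\cdot X,\qquad\sigma^2=\operatorname{Var}\xi,\qquad\Delta=d-\operatorname{Var}T.$$
The independent exponential part of $T$ gives $\sigma\ge1$. The vector $Y$ has entropy $h+1$, and its covariance has determinant $\sigma^2$. So (E) gives $h\ge n+\log\sigma$, or
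$$f(v)^{-2}\ge\sigma^2e^{2D}\ge1.\tag{6}$$

It remains to bound $\sigma^2e^{2D}$ from below. Let $y=(v,V(v))$ and $\eta=-\xi(y)=d-D+w\cdot v$. Since $2w\cdot v\ge-|w|^2-\rho^2$ and $|w|^2=d-\Delta-\sigma^2$,
$$d-\rho^2\le2\eta+2D-\Delta-\sigma^2.\tag{7}$$
The functional of Lemma 3.5 satisfies $\Omega(1)=D$ and $\Omega(\xi)=\eta-\sigma^2$. By Lemma 3.7,
$$\Omega(\xi^2)=2\sigma^2+D\sigma^2-\operatorname{Cov}(\xi^2,T)\le\sigma^2(D+C\sqrt\Delta).$$
Positivity gives $\Omega(\xi)^2\le\Omega(1)\Omega(\xi^2)$, and hence
$$2(\eta-\sigma^2)\le2\sigma D+C\sigma D^{1/2}\Delta^{1/4}\le2\sigma D+\sigma^2D+\Delta+C.$$
Substitute this in (7) and use $2\sigma+2\le\sigma^2/2+4$. We get
$$d-\rho^2\le\sigma^2\big(1+\tfrac32D\big)+4D+C\le\sigma^2e^{2D}+C,$$
where the last step uses $\sigma\ge1$ and $e^{2D}-1-\frac32D\ge2D^2\ge4D-2$. With (6), this proves the left inequality in (a). Equality at $\rho=\sqrt n$ follows.

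For $\rho=0$ we use Ball's reduction to convex bodies. On each ray from $0$, replace $f$ by the exponential $g(r\theta)=f(0)e^{-r/R(\theta)}$ that has the same integral against $r^n\,dr$. By Ball's theorem [1], whose proof does not require symmetry, $(\int r^nf(r\theta)\,dr)^{1/(n+1)}$ is the radial function of a convex body. So $g$ is logconcave, and its centroid is $0$.

On each ray, $f-g$ is first nonnegative and then nonpositive. Hence $\int g\le1$ and $\int xx^Tg\succeq\mathrm{Id}$. The isotropic image of $g/\int g$ is therefore at least $f(0)$ at the origin.

The epigraph associated with this density is a cone with its apex above the origin, so $\Omega\equiv0$. Applying $\Omega$ to $1$ and to the coordinates gives $D=0$, $w=0$ and $\operatorname{Var}T=d$. Thus $\sigma^2=n+1$, and (6) yields $f(0)\le(n+1)^{-1/2}$. □
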